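# A sharp threshold for removing additional sampling from a non-monotone trust-region method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The subsampled trust-region method ASNTR of Krejić, Krklec Jerinkić, Martínez and Yousefi checks each trial point on an independent sample, which may consist of a single term. We determine when this check can be removed, leaving only a threshold on the sampled gradient to control the batch size. Consider an average of $N$ smooth functions of $n\ge 9$ variables that are bounded from below. Their gradients are $L$-Lipschitz and lie within $\sigma\le L\delta_{\max}$ of the mean gradient, where $\delta_{\max}$ is the largest radius. For uniformly random batches of size $b$, and with $h=1-b/N$, the critical threshold is of order $\big(L\sigma\delta_{\max}\min\{h,\sqrt{nh/b}\}\big)^{1/2}$. If the threshold is a large enough multiple of this quantity for every $b$, then almost surely a subsequence of gradients tends to zero. If it is a small enough multiple, there are non-convex problems on which the method, started with batch size $b$ and radius $\delta_{\max}$, drives the objective to $+\infty$ with probability at least $0.99$. This happens although the sampled gradients are exact, the Hessian approximations have arbitrarily small relative error, and the subproblems are solved exactly. When $n\ge 20\,b\log_2N$, it also happens with exact subsampled Hessians.

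## 1 Introduction

Training a model with $n$ parameters on data indexed by $\mathcal N=\{1,\dots,N\}$, $N\ge2$, leads to the problem

$$\min_{w\in\mathbb R^n} f(w)\triangleq\frac1N\sum_{i=1}^N f_i(w).\tag{1}$$

When $N$ is large, an iteration usually works with a batch $S\subseteq\mathcal N$ and the function

$$f_S(w)\triangleq\frac1{|S|}\sum_{i\in S}f_i(w).\tag{2}$$

If a trust-region (TR) method computes its step from $f_S$ and then judges the step by $f_S$, the measured decrease is a biased estimate of the true one. The method ASNTR [1] therefore tests the trial point again on an independent *additional sample*. It enlarges the batch when this test fails. It also enlarges a batch of size $b$ when the norm of the sampled gradient falls below $\epsilon h(b)$, where $h(b)\triangleq(N-b)/N$. The analysis in [1] allows arbitrary bounded Hessian approximations and an additional sample of size one.

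In this work, we ask whether the additional sample can be dropped if $\epsilon h(b)$ is replaced by a suitable threshold $\theta(b)$. Batches are drawn uniformly at random. We keep the smoothness and lower boundedness assumption of [1], and we assume that $\|\nabla f_i-\nabla f\|\le\sigma\le L\delta_{\max}$. The answer is governed by

$$\theta_*(b)\triangleq\sqrt{L\sigma\delta_{\max}\,\beta(b)},\qquad \beta(b)\triangleq\min\Big\{h(b),\sqrt{n\,h(b)/b}\Big\}.\tag{3}$$

- If $\theta(b)\ge C_1\theta_*(b)$ for all $b<N$, then $\liminf_k\|\nabla f(w_k)\|=0$ almost surely, without additional sampling (Theorem 1).
- If $n\ge9$ and $\theta(b)\le c_1\theta_*(b)$, then the method started with batch size $b$ and radius $\delta_{\max}$ can diverge with probability at least $0.99$. The example uses batch-dependent Hessian approximations with arbitrarily small relative error (Theorem 2).
- If $n\ge20\,b\log_2N$, divergence at thresholds of the same order occurs with exact subsampled Hessians and every exact subproblem solver (Theorem 3).

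Here $c_1$ is an absolute constant and $C_1$ depends only on the TR parameters. For $n\le b\le N/2$, the threshold decays like $(n/b)^{1/4}$. By comparison, the root-mean-square error of the sampled gradient is at most $\sigma/\sqrt b$ in every dimension.

**Literature review.** The additional sampling rule of [1] was adapted from the line-search method in [2]. It has since been extended to multi-objective [3] and box-constrained [4] problems. The STORM framework [5] instead requires the function estimates to be accurate conditionally on the model, which is naturally achieved with fresh samples. The closest result on sample reuse is due to Dzahini, Shashaani and Cartis [6]. They analyze a derivative-free TR method in random subspaces that evaluates the trial point on the samples used for the model, and they control the error uniformly over the trust region by chaining. Our Lemma 1 applies the same idea to finite sums. These works give sufficient conditions for convergence. Our main contributions are the lower bounds, and we know of no earlier result showing that the dimension dependence of such a uniform estimate is actually incurred by a TR method.

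Dimension-dependent overfitting is well studied in stochastic convex optimization. Shalev-Shwartz et al. [7] showed that empirical minimizers can overfit, and Feldman [8] obtained this in linear dimension. We borrow from [8] the idea of assigning unrelated losses to exponentially many separated points. Amir, Koren and Livni [9], Schliserman, Sherman and Koren [10], and Livni [11] showed that full-batch gradient descent can overfit non-smooth convex losses, with linear dimension reached in [11]. In their constructions, early steps record the sample in the iterate and later steps use that record. This is not possible here, since a batch is discarded after one accepted step. We show that one exact second-order step is enough, because the null vectors of suitable subsampled matrices form an error-correcting code for most batches (Lemma 4). Building an objective around prescribed iterates follows the practice of Cartis, Gould and Toint [12].

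**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\xi\|_M^2=\xi^TM\xi$, and $\preceq$ for the semidefinite order. The set of non-negative integers is $\mathbb N_0$. For $\varphi\in\mathbb R^N$, the mean of the entries $\varphi(i)$, $i\in S$, is denoted by $\varphi(S)$. An inequality containing $\pm$ is asserted for both signs. We abbreviate "almost surely" to "a.s."

**Outline of the paper.** Section 2 states the method without additional sampling. Section 3 proves convergence above the threshold. Section 4 constructs the divergent examples and compares the method with ASNTR. Section 5 concludes.

## 2 The algorithm

We call the method SBTR (Same-Batch Trust Region). At iteration $k$ it has a point $w_k$, a radius $\delta_k$ and a batch $S_k$ of size $N_k$. Its model is

$$Q_k(p)\triangleq g_k^Tp+\tfrac12p^TB_kp,\qquad g_k\triangleq\nabla f_{S_k}(w_k),$$

where $B_k$ is symmetric and $\|B_k\|\le L$. For a fixed $c\in(0,1]$, the step satisfies

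$$\|p_k\|\le\delta_k,\qquad -Q_k(p_k)\ge\frac c2\|g_k\|\min\Big\{\delta_k,\frac{\|g_k\|}{\|B_k\|}\Big\}.\tag{4}$$

Both $B_k$ and $p_k$ may depend on the past and on the current batch. A step is *exact* if it is a global minimizer of $Q_k$ on the ball of radius $\delta_k$. Exact steps satisfy (4). The non-monotone ratio is

$$\rho_k\triangleq\frac{f_{S_k}(w_k)-f_{S_k}(w_k+p_k)+t_k\delta_k}{-Q_k(p_k)},\qquad t_k>0,\quad\sum_{k\ge0}t_k\le t<\infty.\tag{5}$$

If $Q_k(p_k)=0$, which requires $g_k=0$, we take $p_k=0$ and $\rho_k=1$. A *fresh* batch is a uniformly random subset of $\mathcal N$ of the required size, drawn independently of the past.

**Algorithm 1 (SBTR).**

1. Choose $w_0$, radii $0<\delta_0\le\delta_{\max}$, parameters $0<\tau_1\le\frac12<\tau_2<1<\tau_3$ and $0<\eta<\eta_1<\eta_2\le\frac34$, and thresholds $\theta(b)\ge0$ for $1\le b<N$. Draw a fresh batch of size $N_0$ and set $k=0$.
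2. Compute $p_k$ satisfying (4), and compute $\rho_k$.
3. Set $w_{k+1}=w_k+p_k$ if $\rho_k\ge\eta$, and $w_{k+1}=w_k$ otherwise.
4. If $\rho_k<\eta_1$, set $\delta_{k+1}=\tau_1\delta_k$. If $\rho_k>\eta_2$ and $\|p_k\|\ge\tau_2\delta_k$, set $\delta_{k+1}=\min\{\tau_3\delta_k,\delta_{\max}\}$. Otherwise set $\delta_{k+1}=\delta_k$.
5. If $N_k<N$ and $\|g_k\|<\theta(N_k)$, choose $N_{k+1}\in\{N_k+1,\dots,N\}$ and draw a fresh batch. Otherwise keep the size, retaining $S_k$ if $\rho_k<\eta$ and drawing a fresh batch if $\rho_k\ge\eta$.
6. Increase $k$ by one and return to step 2.

For $\theta(b)=\epsilon h(b)$, this is ASNTR with uniformly random batches and with the test on the additional sample deleted.

## 3 Convergence analysis

The first assumption is that of [1]. The second limits the differences between the terms.

**Assumption 1.** Each $f_i$ is of class $C^2$, has a finite infimum, and has an $L$-Lipschitz gradient.

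**Assumption 2.** There is $\sigma\in(0,L\delta_{\max}]$ such that $\|\nabla f_i(w)-\nabla f(w)\|\le\sigma$ for all $i$ and $w$.

We begin by bounding the largest error that a batch can make in measuring a decrease. Let

$$\Xi(w,\delta,S)\triangleq\sup_{\|p\|\le\delta}\big|(f_S-f)(w+p)-(f_S-f)(w)\big|.$$

We use two standard results.

- *Hoeffding's inequality without replacement* [13, Sect. 6]. Suppose that $a_1,\dots,a_N\in[-a,a]$ have sum zero and that $R$ is a uniformly random $s$-subset of $\mathcal N$. Then $\mathbb E\exp(\lambda\sum_{i\in R}a_i)\le\exp(\lambda^2sa^2/2)$ for all real $\lambda$.
- *Dudley's inequality* [14, Sect. 13.1]. Suppose that a continuous process $Y$ on a ball centered at $0$ satisfies $\mathbb E\exp(\lambda(Y(p)-Y(p')))\le\exp(\lambda^2K^2\|p-p'\|^2/2)$ for all $\lambda,p,p'$. Then $\mathbb E\sup_p|Y(p)-Y(0)|\le CK\int_0^\infty\sqrt{\log\mathsf N(r)}\,dr$. Here $C$ is absolute and $\mathsf N(r)$ is the number of balls of radius $r$ needed to cover the ball.

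**Lemma 1.** *Suppose that Assumption 2 holds. There is an absolute constant $C_0$ such that, for every fixed $w$ and $\delta>0$ and a fresh batch $S$ of size $b<N$,*

$$\mathbb E\,\Xi(w,\delta,S)\le C_0\,\sigma\delta\,\beta(b).$$

**Proof.** The functions $a_i(p)=(f_i-f)(w+p)-(f_i-f)(w)$ are $\sigma$-Lipschitz, vanish at $0$, and sum to zero. Let $R=S$ if $b\le N/2$, and $R=\mathcal N\setminus S$ otherwise. Its size $s=\min\{b,N-b\}$ satisfies

$$b\,h(b)\le s\le2b\,h(b).\tag{6}$$

With $Y(p)=\sum_{i\in R}a_i(p)$, we have $b\,\Xi=\sup_{\|p\|\le\delta}|Y(p)|\le s\sigma\delta$. Thus $\Xi\le2\sigma\delta h(b)$.

By Hoeffding's inequality, $Y$ satisfies Dudley's condition with $K=\sigma\sqrt s$. Moreover, $\mathsf N(r)\le(3\delta/r)^n$ for $r<\delta$, and $\mathsf N(r)=1$ for $r\ge\delta$. Hence $b\,\mathbb E\,\Xi\le C'\sigma\delta\sqrt{ns}$ with $C'$ absolute. By (6), this gives the second term in the minimum defining $\beta(b)$. ∎

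The method makes progress as long as the decrease required of an accepted step exceeds this error.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold. There are constants $C_1,C_2$, depending only on $c,\eta,\tau_1,\tau_3$, with the following properties.*

*(a) If $b<N$ and $\theta(b)\ge C_1\theta_*(b)$, then a.s. SBTR performs only finitely many iterations with batch size $b$.*

*(b) If $\theta(b)\ge C_1\theta_*(b)$ for every $b<N$, then $\liminf_{k\to\infty}\|\nabla f(w_k)\|=0$ a.s.*

*(c) Let $N_0=b<N$, $\delta_0=\delta_{\max}$ and $C_1\theta_*(b)\le\theta\le L\delta_{\max}$, where $\theta=\theta(b)$. The first index $k_\theta$ with $\|g_k\|<\theta$ satisfies*

$$\mathbb E\,k_\theta\le C_2\Big(1+\log\frac{L\delta_{\max}}\theta+\frac{L\,(f(w_0)-\inf f+\delta_{\max}t)}{\theta^2}\Big).$$

**Proof.** (a) Put $\theta=\theta(b)$ and $\bar\delta=c\theta/(8L)$. The decrease of $f_{S_k}$ differs from $-Q_k(p_k)$ by at most $L\delta_k^2$. If $\|g_k\|\ge\theta$ and $\delta_k\le\bar\delta$, then (4) gives

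$$\rho_k\ge1-\frac{2L\delta_k}{c\theta}\ge\frac34>\eta_1.\tag{7}$$

In that case the step is accepted and the radius is not reduced.

Condition on the history before the first batch of size $b$ is drawn. Number the fresh batches of this size by $r=0,1,\dots$. Let $z_r$ and $\Delta_r$ be the point and radius at which batch $r$ is first used, and let $\Xi_r$ be the corresponding value of $\Xi$. Let $R\le\infty$ be the number of the first batch whose gradient at $z_r$ has norm below $\theta$.

A batch $r<R$ is retained at $z_r$ until a step is accepted. By (7), this happens at a finite iteration $k(r)$, with radius at least $\min\{\Delta_r,\tau_1\bar\delta\}$ and at most $\Delta_r$. Therefore

$$f(z_{r+1})\le f(z_r)-d_r+\Xi_r+\delta_{\max}t_{k(r)},\qquad d_r\triangleq\frac{\eta c}2\,\theta\min\{\Delta_r,\tau_1\bar\delta\}.\tag{8}$$

Since $\sigma\le L\delta_{\max}$ and $\beta(b)\le1$, we have $\theta_*(b)\ge\sigma\beta(b)$. For $C_1$ large enough, it follows that

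$$\frac{d_r}{\Delta_r}\ge\min\Big\{\frac{\eta c\,\theta}2,\frac{\eta c^2\tau_1\theta^2}{16L\delta_{\max}}\Big\}\ge2C_0\sigma\beta(b).$$

The event $\{r\le R\}$ and the values $z_r,\Delta_r$ are determined before batch $r$ is drawn. On this event, Lemma 1 bounds the conditional expectation of $\Xi_r$ by $d_r/2$.

Put $F=f(z_0)-\inf f+\delta_{\max}t$ and $d_*=\eta c\,\theta\tau_1\bar\delta/2$, so that $d_r\le d_*$. For an integer $J$, let $\Sigma_J=\sum_{r<\min\{R,J\}}d_r$. Summing (8) gives

$$\mathbb E\,\Sigma_J\le F+\mathbb E\sum_{r<J}\mathbf 1_{\{r\le R\}}\Xi_r\le F+\tfrac12\mathbb E\,\Sigma_J+\tfrac12d_*.$$

Letting $J\to\infty$, we obtain

$$\mathbb E\sum_{r<R}d_r\le2F+d_*.\tag{9}$$

By (7), $\Delta_r\ge\min\{\Delta_0,\tau_1\bar\delta\}$ for all $r\le R$. Thus the $d_r$ are bounded away from zero, and $R<\infty$ a.s.

(b) By (a), the full sample is reached a.s. From any later iteration, (8) holds with $\Xi_r=0$ and with any positive number in place of $\theta$, until the gradient norm falls below that number. Since $f$ is bounded from below, this must happen.

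(c) Here $\Delta_0\ge\tau_1\bar\delta$, so $d_r=d_*$. Then (9) gives $\mathbb ER\le1+2F/d_*$. Before iteration $k_\theta$ there are $R$ accepted and $k_\theta-R$ rejected steps, and hence

$$\tau_1\bar\delta\le\delta_{k_\theta}\le\delta_{\max}\tau_3^{R}\tau_1^{k_\theta-R}.$$

Taking logarithms and expectations proves the claim. ∎

## 4 Divergent examples

We now show that the threshold in Theorem 1 has the right order. Throughout this section we fix $1\le b<N$, positive numbers $L$ and $\delta_{\max}$, a number $\sigma\in(0,L\delta_{\max}]$, and an arbitrarily small tolerance $\mu\in(0,10^{-3}]$. The method starts with $N_0=b$ and $\delta_0=\delta_{\max}$. Its other parameters, including $\{t_k\}$, are arbitrary.

We say that a run is *misled at level* $\theta_0$ if $f(w_k)\to+\infty$ and, for every $k$,

$$N_k=b,\qquad\rho_k>1,\qquad\|\nabla f(w_k)\|\ge\theta_0,$$

$$\nabla f_i(w_k)=\nabla f(w_k)\ \text{ for all } i,\qquad\|B_k-\nabla^2f(w_k)\|\le\mu\|\nabla^2f(w_k)\|.$$

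### 4.1 The common construction

In both examples, a direction of slight negative curvature identifies a label of the current batch. At the point reached in that direction, terms favored by the batch are lowered and terms lowered earlier are restored. The batch sees a decrease, and this hides a slow rise common to all terms. The following definition collects what is needed.

**Definition 1.** An *encoding* of dimension $d$, gain $\gamma\in(0,1]$ and frequency $\omega\in(0,1]$ consists of:

- a non-empty finite set $X$ of labels and a function $e:X\times X\to\{0,1\}$;
- for each $x\in X$, a unit vector $v_x\in\mathbb R^d$ and a vector $\varphi_x\in[-1,1]^N$;
- for each $b$-subset $S$ of $\mathcal N$, a value $y(S)\in X\cup\{*\}$ and a symmetric $d\times d$ matrix with $0\preceq P(S)\preceq\frac12I$.

The symbol $*$ marks a batch without a label. We require four properties.

**(E1)** $\|v_x\pm v_{x'}\|\ge\frac14$ whenever $x\ne x'$.

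**(E2)** Let $\hat u$ be any unit eigenvector for the least eigenvalue of $P(S)$. If $y(S)\in X$, then $\hat u$ lies within $\frac1{100}$ of $v_{y(S)}$ or of $-v_{y(S)}$. If $y(S)=*$, then $\|\hat u\pm v_x\|\ge\frac15$ for all $x\in X$.

**(E3)** If $y(S)\in X$, then $\varphi_x(S)-\varphi_{y(S)}(S)\ge\gamma\,e(x,y(S))$ for all $x\in X$.

**(E4)** For independent fresh batches $S'$ and $S$, the probability that both have labels and $e(y(S'),y(S))=1$ is at least $\omega$.

The encoding is *additive* if $P(S)=\frac1b\sum_{i\in S}P_i$ for some matrices $0\preceq P_i\preceq\frac12I$.

**Lemma 2.** *There is an absolute constant $c_0>0$ with the following property. Suppose that an encoding with $2d+3\le n$ is given, and put $\theta_0=c_0\sqrt{L\sigma\delta_{\max}\gamma\omega}$. Then there are $C^\infty$ functions satisfying Assumptions 1 and 2, a point $w_0$ with $f(w_0)-\inf f\le L\delta_{\max}^2$, and a rule for choosing $B_k$ such that the following holds. If $\theta(b)\le\theta_0$, then SBTR with any exact steps is misled at level $\theta_0$ with probability at least $0.99$. For an additive encoding, the rule is $B_k=\nabla^2f_{S_k}(w_k)$.*

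**Proof.** We build the example for radius $1$ and then rescale it. If the encoding is not additive, put $P_i=0$ for all $i$.

*Step 1: the functions.* Let

$$\alpha=10^{-6}\frac{\sigma}{L\delta_{\max}},\qquad\kappa=\frac{\alpha\gamma\omega}{16},$$

so that $\kappa\le\alpha\le10^{-6}$. Write $w=(\xi,u)$ with $\xi\in\mathbb R^{n-d}$ and $u\in\mathbb R^d$. On the first block, define

$$M=\operatorname{diag}(1,\kappa,\dots,\kappa),\qquad\bar p=\big(\sqrt\kappa,\tfrac45,0,\dots,0\big).$$

A *state* is a triple $z=(j,\ell,x)\in\mathbb N_0\times\mathbb N_0\times X$. Its position and height are

$$\xi_z=\big(0,\tfrac45j,\tfrac12\ell,\tfrac14v_x,0,\dots,0\big),\qquad w_z=(\xi_z,0),\qquad V_z=1+\alpha\gamma\ell-2\kappa j.$$

For $x'\in X$, let $z[x']=(j,\ell+e(x,x'),x')$. Then $\|\xi_{z[x']}-\xi_z\|^2\le\frac12$ and $V_{z[x']}\ge V_z$.

To each state and each $i$ we attach a convex quadratic and an indefinite one:

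$$U_{z,i}(w)=V_z+\alpha\varphi_x(i)+\tfrac12\|\xi-\xi_z\|_M^2+\tfrac\kappa2\|u\|^2,$$

$$W_{z,i}(w)=V_z+\alpha\varphi_x(i)-\bar p^TM(\xi-\xi_z)+\tfrac12\|\xi-\xi_z\|_M^2+\tfrac{\kappa\mu}2u^T(P_i-I)u.$$

They take the same value at $w_z$.

Let $\Lambda(\xi)=1-\frac52\kappa\,\xi^{(2)}+2\alpha\gamma\,\xi^{(3)}$, where superscripts denote coordinates. Then $\Lambda(\xi_z)=V_z$ and $\|\nabla\Lambda\|\le1$. Fix a smooth function $\psi$ that is the identity on $[-1,\infty)$ and constant on $(-\infty,-2]$, and put

$$G(w)=\psi(\Lambda(\xi))+\tfrac\kappa2\|u\|^2.$$

Let $\chi$ be a smooth radial cutoff with values in $[0,1]$, equal to $1$ on the ball of radius $\frac1{100}$ and to $0$ outside the ball of radius $\frac1{50}$. We use the same radial profile in every dimension, so $\|\nabla\chi\|$ and $\|\nabla^2\chi\|$ are bounded by absolute constants. Define

$$f_i=G+\sum_{z:\,V_z\ge0}\chi(\xi-\xi_z)\Big[U_{z,i}-G+\chi(u)(W_{z,i}-U_{z,i})+\sum_{x'\in X}\sum_{\varsigma=\pm1}\chi\big(u-\tfrac35\varsigma v_{x'}\big)(U_{z[x'],i}-U_{z,i})\Big].\tag{10}$$

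The starting point is $w_{(0,0,x_0)}$ for an arbitrary label $x_0$.

*Step 2: the assumptions.* By (E1), the points $\xi_z$ are at least $\frac1{16}$ apart, and the points $0$ and $\pm\frac35v_{x'}$ are at least $\frac3{20}$ apart. Within each of these two families, the cutoffs therefore have disjoint supports. In particular, $f_i$ is $C^\infty$.

If $V_z\ge0$ and $\|\xi-\xi_z\|\le\frac1{50}$, then $\psi(\Lambda(\xi))=\Lambda(\xi)$, so

$$U_{z,i}-G=\Lambda(\xi_z)-\Lambda(\xi)+\alpha\varphi_x(i)+\tfrac12\|\xi-\xi_z\|_M^2.$$

This function and its first two derivatives are bounded there by absolute constants. The same holds for $W_{z,i}-U_{z,i}$ and $U_{z[x'],i}-U_{z,i}$ on the supports of the cutoffs multiplying them. The function $G$ has an absolute lower bound and a Hessian bounded by an absolute constant. The index $i$ enters (10) only through the numbers $\alpha\varphi_x(i)$ and through $\frac{\kappa\mu}2u^TP_iu$, and the latter matters only for $\|u\|\le\frac1{50}$. Hence there is an absolute constant $C_*\ge1$ with

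$$f_i\ge-C_*,\qquad\|\nabla^2f_i\|\le C_*,\qquad\|\nabla f_i-\nabla f\|\le C_*\alpha,\qquad f(w_0)-\inf f\le C_*.$$

The functions $w\mapsto(L\delta_{\max}^2/C_*)f_i(w/\delta_{\max})$ then satisfy Assumptions 1 and 2 and the stated bound on the initial gap. Under this rescaling, points and exact steps are multiplied by $\delta_{\max}$, gradients by $L\delta_{\max}/C_*$, and model matrices by $L/C_*$. The quotient of the actual and predicted decreases is unchanged. A gradient norm $\sqrt\kappa/2$ becomes $\theta_0$ if we take $c_0=1/(8000\,C_*)$.

We continue in the unscaled variables. In each iteration below, the gradient norm is at least $\sqrt\kappa/2$ and the decrease of $f_{S_k}$ is at least $-Q_k(p_k)$. Since $t_k>0$, this gives $\rho_k>1$. The step is then accepted, the radius stays at its maximum, and a fresh batch of size $b$ is drawn.

*Step 3: the iteration from $w_z$.* Let $z=(j,\ell,x)$ and $z'=(j+1,\ell,x)$. Suppose that $V_{z'}\ge0$, which implies $V_z\ge0$. Let $S$ be the current batch.

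Near $w_z$ we have $f_i=W_{z,i}$. All terms have the gradient $(-M\bar p,0)$ at $w_z$, and its norm is at least $\sqrt\kappa$. At this point we choose

$$B_k=\operatorname{diag}\big(M,\ \kappa\mu(P(S)-I)\big).$$

This is $\nabla^2f_S(w_z)$ if the encoding is additive. In either case, $B_k$ and $\nabla^2f(w_z)$ have norm $1$ and differ by at most $\mu$. At points other than the $w_z$ with $V_z\ge0$, we choose the subsampled Hessian.

Let $-\lambda$ be the least eigenvalue of $B_k$, so that $0<\lambda\le\kappa\mu$. For $(p,u)$ in the unit ball,

$$Q_k(p,u)\ge-\bar p^TMp+\tfrac12p^T(M+\lambda I)p-\tfrac\lambda2.\tag{11}$$

Equality holds exactly when $\|p\|^2+\|u\|^2=1$ and $u$ lies in the eigenspace of the least eigenvalue of $P(S)$. The right-hand side has the unique minimizer

$$p=\Big(\frac{\sqrt\kappa}{1+\lambda},\ \frac{4/5}{1+\lambda/\kappa},\ 0,\dots,0\Big),$$

whose norm is less than $1$. The exact steps are therefore the vectors $(p,u)$ with this $p$ and $u=\sqrt{1-\|p\|^2}\,\hat u$, where $\hat u$ is as in (E2). By (11), the predicted decrease is at most

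$$\tfrac12\|\bar p\|_M^2+\tfrac\lambda2\le\kappa.\tag{12}$$

We have $\sqrt\kappa/2\le p^{(1)}\le\sqrt\kappa\le0.001$ and $0.7992\le p^{(2)}\le0.8$. Hence the trial point $w_t=(\xi_z+p,u)$ satisfies

$$\|\xi_z+p-\xi_{z'}\|\le0.002,\qquad\|u-\tfrac35\hat u\|\le0.002.$$

If $y(S)\in X$, then by (E2) the vector $u$ lies within $0.008$ of one of the points $\pm\frac35v_{y(S)}$. In this case put $z^+=z'[y(S)]$. If $y(S)=*$, then $u$ is at distance more than $0.1$ from $0$ and from every point $\pm\frac35v_{x'}$. In this case put $z^+=z'$. In both cases, (10) shows that $f_i=U_{z^+,i}$ near $w_t$ for every $i$. Moreover,

$$\|w_t-w_{z^+}\|\le\sqrt{\tfrac12+\tfrac9{25}}+0.004<1.\tag{13}$$

The quadratic terms of $U_{z^+,i}(w_t)$ thus add up to at most $\frac12(p^{(1)})^2+\frac\kappa2\le\kappa$. If $x^+$ denotes the label of $z^+$, then

$$f_S(w_z)-f_S(w_t)\ge V_z-V_{z^+}+\alpha\big(\varphi_x(S)-\varphi_{x^+}(S)\big)-\kappa\ge\kappa.$$

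For a labeled batch, the last inequality follows from $V_z-V_{z^+}=2\kappa-\alpha\gamma e(x,x^+)$ and (E3). For an unlabeled batch, it follows from $V_z-V_{z^+}=2\kappa$ and $x^+=x$. By (12), the actual decrease is at least the predicted one.

*Step 4: the iteration from $w_t$.* Near $w_t$, the terms $f_i=U_{z^+,i}$ differ only by constants. Every batch therefore has the gradient and Hessian of $f$. The first coordinate of the gradient is $p^{(1)}\ge\sqrt\kappa/2$. The model is strictly convex, and by (13) the unique exact step leads to $w_{z^+}$. Since $V_{z^+}\ge V_{z'}\ge0$, we have

$$f_i(w_{z^+})=W_{z^+,i}(w_{z^+})=U_{z^+,i}(w_{z^+}).$$

The actual and predicted decreases are thus equal. Two iterations have moved the method from $w_z$ to $w_{z^+}$.

*Step 5: the heights tend to infinity.* Realize the fresh batches of size $b$ as an independent sequence, and let $S^{(j)}$ be its term with index $2j$. Define states $z_j=(j,\ell_j,x_j)$ for all $j$, starting from $(0,0,x_0)$ and applying the map $z\mapsto z^+$ with the batch $S^{(j)}$. By Steps 3 and 4, the run follows these states as long as $V_{(j+1,\ell_j,x_j)}\ge0$.

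For $r\ge1$, let $I_r$ indicate the event in (E4) for the pair $(S^{(2r-2)},S^{(2r-1)})$. These indicators are independent and have mean at least $\omega$. If $I_r=1$, then $\ell_{2r}=\ell_{2r-1}+1$. Hence $\ell_j\ge I_1+\dots+I_{\lfloor j/2\rfloor}$.

Since $\mathbb E\exp(-I_r)\le1-\omega/2\le\exp(-\omega/2)$, the sequence $\exp(\omega r/2-I_1-\dots-I_r)$ is a non-negative supermartingale starting at $1$. By the maximal inequality, it stays below $\exp(5)$ with probability at least $1-\exp(-5)>0.99$. On this event, $\ell_j\ge\omega j/4-6$ for every $j$. As $\alpha\gamma\omega=16\kappa$, we obtain

$$V_{(j+1,\ell_j,x_j)}\ge1-6\alpha-2\kappa+2\kappa j\ge\tfrac12+2\kappa j.$$

Steps 3 and 4 therefore apply for all $j$. Both $f(w_{2j+1})$ and $f(w_{2j+2})$ are at least $\frac12+2\kappa j-\alpha$, so $f(w_k)\to+\infty$. ∎

### 4.2 Nearly exact Hessians

The first encoding divides the data into pairs of groups and records which group of each pair is better represented in the batch. We use the Paley–Zygmund inequality

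$$\mathbb P\big(Z\ge\tfrac12\mathbb EZ\big)\ge\frac{(\mathbb EZ)^2}{4\,\mathbb EZ^2}\qquad(Z\ge0),$$

and the fact that the variance of a hypergeometric variable does not exceed its mean.

**Lemma 3.** *Let $s=\min\{b,N-b\}$, and let $m$ be an integer with $1\le m\le s$. There is an encoding with*

$$d=2m+1,\qquad\gamma=\frac{\sqrt{ms}}{1536\sqrt2\,b},\qquad\omega=\frac1{1536}.$$

**Proof.** Choose $2m$ disjoint sets $\Gamma_j^+,\Gamma_j^-\subset\mathcal N$, $1\le j\le m$, each of size $\lfloor N/(2m)\rfloor\ge N/(4m)$. Put $a=s/m\ge1$ and

$$Y_j=|S\cap\Gamma_j^+|-|S\cap\Gamma_j^-|.$$

A label $x$ consists of $m$ signs $\operatorname{sg}_j(x)\in\{-1,1\}$ and $m$ flags $\operatorname{fl}_j(x)\in\{0,1\}$, so $|X|=4^m$. Every batch has a label. The $j$th sign of $y(S)$ is the sign of $Y_j$, taken as $+1$ when $Y_j=0$. Its $j$th flag equals $1$ exactly when $Y_j^2\ge a/8$.

By comparison of volumes, a maximal $\frac14$-separated subset of the ball of radius $\frac12$ in $\mathbb R^{2m}$ has at least $4^m$ points. Assign distinct such points $o_x$ to the labels, and set

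$$v_x=\big(o_x,\sqrt{1-\|o_x\|^2}\big),\qquad P(S)=\tfrac12\big(I-v_{y(S)}v_{y(S)}^T\big).$$

Then (E1) and (E2) hold.

Let $\varphi_x$ equal $-\operatorname{sg}_j(x)$ on $\Gamma_j^+$, $\operatorname{sg}_j(x)$ on $\Gamma_j^-$, and zero elsewhere. Let $Z(x,x')$ count the indices $j$ with $\operatorname{sg}_j(x)\ne\operatorname{sg}_j(x')$ and $\operatorname{fl}_j(x')=1$. Then

$$\varphi_x(S)-\varphi_{y(S)}(S)=\frac1b\sum_{j=1}^m\big(|Y_j|-\operatorname{sg}_j(x)Y_j\big)\ge\frac2b\sqrt{\frac a8}\;Z(x,y(S)).$$

This gives (E3) if we set $e(x,x')=1$ exactly when $Z(x,x')\ge m/1536$.

For (E4), let $R$ be the uniformly random $s$-subset from the proof of Lemma 1. Replacing $S$ by $R$ changes at most the sign of $Y_j$. Match the elements of $\Gamma_j^+$ with those of $\Gamma_j^-$, and let $J$ count the pairs with exactly one element in $R$. Given which pairs these are, $Y_j$ is a sum of $J$ independent symmetric signs. Thus $Y_j$ is symmetric and

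$$\mathbb EY_j^2=\mathbb EJ=\Big\lfloor\frac N{2m}\Big\rfloor\frac{2s(N-s)}{N(N-1)}\ge\frac a4.$$

Also $J\le|R\cap(\Gamma_j^+\cup\Gamma_j^-)|$, and the latter is hypergeometric with mean at most $a$. Hence

$$\mathbb EY_j^4\le3\,\mathbb EJ^2\le3(a+a^2)\le6a^2.$$

The Paley–Zygmund inequality gives $\mathbb P(Y_j^2\ge a/8)\ge1/384$. By symmetry, $\mathbb EZ(x,y(S))\ge m/768$ for every fixed $x$. Since $Z\le m$, the event $Z(x,y(S))\ge m/1536$ has probability at least $1/1536$. Conditioning on $x=y(S')$ proves (E4). ∎

**Theorem 2.** *There is an absolute constant $c_1>0$ such that the following holds for $n\ge9$. There are $C^\infty$ functions satisfying Assumptions 1 and 2, a point $w_0$ with $f(w_0)-\inf f\le L\delta_{\max}^2$, and a batch-dependent rule for $B_k$ with the following property. If $N_0=b$, $\delta_0=\delta_{\max}$ and $\theta(b)\le c_1\theta_*(b)$, then SBTR with any exact steps is misled at level $c_1\theta_*(b)$ with probability at least $0.99$.*

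**Proof.** Apply Lemma 3 with $m=\min\{s,\lfloor(n-5)/4\rfloor\}$. Then $2d+3=4m+5\le n$, and $m\ge\min\{s,n/12\}$. By (6), $\sqrt{ms}/b\ge\beta(b)/\sqrt{12}$. Thus $\gamma\omega$ is at least an absolute constant times $\beta(b)$, and Lemma 2 applies. ∎

### 4.3 Exact subsampled Hessians

The rule for $B_k$ in Theorem 2 is allowed by the framework of [1], but it is designed to point at the label of the batch. For an exact subsampled Hessian there is no such freedom, since $P(S)$ must be an average of fixed matrices. We need the lowest eigenvector of this average to move by a constant distance even when a single element of the batch is replaced. The next lemma obtains this with a logarithmic number of dimensions per recorded element.

**Lemma 4.** *Let $m$ be an integer with $1\le m\le b$, and let $q=\lceil2\log_2N\rceil+4$. There is an additive encoding with*

$$d=qm+1,\qquad\gamma\omega\ge\frac{m\,h(b)}{256\,b}.$$

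**Proof.** *The labels.* Let $A_1,\dots,A_N$ be independent $q\times d$ matrices with independent standard Gaussian entries. For $T\subseteq\mathcal N$, put $\mathcal K_T=\bigcap_{i\in T}\ker A_i$, with $\mathcal K_\emptyset=\mathbb R^d$. With probability one,

$$\dim\mathcal K_T=d-q|T|\qquad\text{whenever }|T|\le m.\tag{14}$$

For an $m$-subset $T$, let $v_T$ be a unit vector spanning the line $\mathcal K_T$. Call $T$ *isolated* if $\|v_T\pm v_{T'}\|\ge\frac14$ for every other $m$-subset $T'$.

Fix two $m$-subsets with $|T\setminus T'|=r\ge1$, and condition on the matrices indexed by $T\cap T'$. The space $\mathcal K_{T\cap T'}$ has dimension $qr+1$. Within it, $\mathcal K_T$ and $\mathcal K_{T'}$ are determined by disjoint families of Gaussian matrices, so they are independent and uniformly distributed lines. The squared sine of the angle between them has a density proportional to $x^{qr/2-1}(1-x)^{-1/2}$ on $(0,1)$. The substitution $x\mapsto x/16$ gives

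$$\int_0^{1/16}x^{qr/2-1}(1-x)^{-1/2}dx\le4^{-qr}\int_0^1x^{qr/2-1}(1-x)^{-1/2}dx.$$

The sine is at most $\|v_T\pm v_{T'}\|$. Hence one of these two distances is below $\frac14$ with probability at most $4^{-qr}$.

For a given $T$, there are at most $N^{2r}$ such sets $T'$. Since $N^24^{-q}\le1/(256N^2)$, we obtain

$$\mathbb P(T\text{ is not isolated})\le\sum_{r\ge1}(N^24^{-q})^r\le\frac1{128N^2}.$$

Let $T(S)$ consist of the $m$ smallest elements of $S$. By averaging, we can fix the matrices so that (14) holds and, for a fresh batch $S$,

$$\mathbb P\big(T(S)\text{ is not isolated}\big)\le\frac1{128N^2}.\tag{15}$$

Let $X$ be the family of isolated sets, which is non-empty by (15). Put $y(S)=T(S)$ if this set is isolated, and $y(S)=*$ otherwise. Property (E1) holds by definition.

*The matrices.* Set $P_i=\zeta^iA_i^TA_i$, where $\zeta\in(0,1)$ is small enough that $P_i\preceq\frac12I$ for all $i$. Let $T=T(S)$ and $i_*=\max T$, and let $\hat u$ be as in (E2). Since $\hat u$ minimizes the Rayleigh quotient of $P(S)$,

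$$\zeta^{i_*}\sum_{i\in T}\|A_i\hat u\|^2\le\sum_{i\in S}\zeta^i\|A_i\hat u\|^2\le\sum_{i\in S}\zeta^i\|A_iv_T\|^2\le\zeta^{i_*+1}\sum_{i=1}^N\|A_i\|^2.$$

The last inequality holds because $A_iv_T=0$ for $i\in T$ and the other elements of $S$ exceed $i_*$. The form $\sum_{i\in T}\|A_iu\|^2$ is positive definite on $v_T^\perp$ and does not depend on $\zeta$. Thus the distance from $\hat u$ to $\mathcal K_T$ is $O(\sqrt\zeta)$.

There are finitely many batches, so we can fix $\zeta$ such that $\hat u$ always lies within $\frac1{100}$ of $v_{T(S)}$ or $-v_{T(S)}$. If $T(S)$ is not isolated, then each $x\in X$ is an isolated set different from $T(S)$. In that case $\|\hat u\pm v_x\|\ge\frac14-\frac1{100}>\frac15$. This proves (E2).

*The gain.* Let $\varphi_T$ equal $-1$ on $T$ and zero elsewhere. For $m$-subsets $T,T'$, define

$$Z(T,T')=\big|\{i\in T\setminus T':\ i<\max T'\}\big|.$$

If $T'=T(S)$, none of the counted elements belongs to $S$. Therefore

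$$\varphi_T(S)-\varphi_{T(S)}(S)=\frac{|T\setminus S|}b\ge\frac{Z(T,T(S))}b.\tag{16}$$

Now let $S'$ and $S$ be independent fresh batches, and put $T=T(S')$, $T'=T(S)$ and $Z=Z(T,T')$. Given $T$, the variable $|T\setminus S|$ is hypergeometric with mean $a\triangleq m\,h(b)\ge1/N$. Hence $\mathbb EZ^2\le a+a^2$.

If $\max T\le\max T'$, then $Z(T,T')=|T\setminus T'|$. Otherwise $Z(T',T)=|T'\setminus T|=|T\setminus T'|$. In either case,

$$Z(T,T')+Z(T',T)\ge|T\setminus T'|\ge|T\setminus S|.$$

The two summands have the same distribution, so $\mathbb EZ\ge a/2$.

We choose numbers $z_0$ and $\omega_0$ with $\mathbb P(Z\ge z_0)\ge\omega_0$ as follows.

- If $a\ge1$, the Paley–Zygmund inequality allows $z_0=a/4$ and $\omega_0=1/32$.
- If $a<1$, the inequality $\mathbb P(Z>0)\ge(\mathbb EZ)^2/\mathbb EZ^2$ allows $z_0=1$ and $\omega_0=a/8$.

In both cases, $z_0\le b$, $z_0\omega_0\ge a/128$ and $\omega_0\ge1/(16N)$.

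Set $e(T,T')=1$ exactly when $Z(T,T')\ge z_0$. Then (16) gives (E3) with $\gamma=z_0/b$. By (15), the probability that $S'$ or $S$ has no label is at most $1/(64N^2)\le\omega_0/2$. Thus (E4) holds with $\omega=\omega_0/2$, and $\gamma\omega\ge a/(256\,b)$. ∎

**Theorem 3.** *There is an absolute constant $c_2>0$ such that the following holds. Let $m$ be an integer with $1\le m\le b$ and $n\ge20\,m\log_2N$, and put*

$$\theta_0=c_2\sqrt{L\sigma\delta_{\max}\,h(b)\,m/b}.$$

*There are $C^\infty$ functions satisfying Assumptions 1 and 2 and a point $w_0$ with $f(w_0)-\inf f\le L\delta_{\max}^2$ with the following property. If $N_0=b$, $\delta_0=\delta_{\max}$ and $\theta(b)\le\theta_0$, then SBTR with $B_k=\nabla^2f_{S_k}(w_k)$ and any exact steps is misled at level $\theta_0$ with probability at least $0.99$.*

*In particular, if $n\ge20\,b\log_2N$, one can take $m=b$, and then $\theta_0\ge c_2\theta_*(b)$.*

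**Proof.** In Lemma 4 we have $q\le7\log_2N$, so $2d+3=2qm+5\le20\,m\log_2N\le n$. Lemma 2 gives the result with $c_2=c_0/16$. The last statement follows from $\beta(b)\le h(b)$. ∎

### 4.4 Comparison with ASNTR

*One additional term prevents the divergence.* Under Assumption 1 alone, Lemma 3 of [1] shows that the values $f(w_k)$ generated by ASNTR are a.s. bounded from above, even when the additional sample has size one. Our examples satisfy that assumption, so their divergence is caused by deleting the additional test.

*The gradient test of ASNTR is not sufficient by itself.* For $b=N-1$, its threshold is $\epsilon/N$, whereas $\theta_*(b)=\sqrt{L\sigma\delta_{\max}/N}$. For fixed $\epsilon,L,\sigma,\delta_{\max}$ and $n\ge9$, Theorem 2 therefore applies once $N$ is large. Divergence is then possible although each batch omits only one term.

*Tests based on gradient variance do not detect the failure.* The norm test [15] and the inner product test [16] enlarge a batch when its gradients disagree too much. Along a misled run, all terms have the same gradient at every iterate, so both tests always pass.

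*The required batch size is linear in the dimension.* Let $n\ge9$, $b\le N/2$ and $\theta\le c_1\sqrt{L\sigma\delta_{\max}/2}$. By Theorems 1(a) and 2, a batch size of order

$$n\,\frac{(L\sigma\delta_{\max})^2}{\theta^4}$$

is necessary and sufficient to guarantee that SBTR a.s. reaches $\|g_k\|<\theta$ at that size, for all admissible problems and models. A batch of size $\lceil\sigma^2/\theta^2\rceil$ already estimates the gradient with root-mean-square error at most $\theta$.

## 5 Conclusion

Under Assumptions 1 and 2, with uniformly random batches and $n\ge9$, we have determined up to constant factors how large a gradient threshold must be to replace the additional sample in ASNTR. The answer is $\theta_*(b)$ in (3). It is sharp for the class of bounded Hessian approximations allowed in [1]. It is also sharp for exact subsampled Hessians when $n\ge20\,b\log_2N$.

For exact subsampled Hessians in lower dimension, a gap remains. When $20\log_2N\le n\le b\le N/2$, our bounds place the critical threshold between the orders $(n/(b\log N))^{1/2}$ and $(n/b)^{1/4}$, in units of $\sqrt{L\sigma\delta_{\max}}$. The examples are non-convex worst cases with unbounded iterates and unoptimized constants. They do not rule out other ways of controlling the batch size, such as prescribed growth, and they leave open whether the L-SR1 models used in the experiments of [1] can be misled in the same way.
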